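# Second-order minimax estimation of analytic functions in Gaussian noise

Claude

*Autonomous unpublished manuscript*

A regression function analytic in a strip is observed in Gaussian noise on an equidistant grid of step $h$ covering the real line. The minimax risk of estimating it, or any of its derivatives, in the uniform norm on $[0,1]$ is found with a remainder $o(1/\log(1/h))$. The loss is assumed twice continuously differentiable, of moderate growth and of positive slope at the normalized error level. This refines the limit theorem of Golubev, Levit and Tsybakov (1996). The constant in the second term is common to all these losses and derivatives. It is characterized by a quadratic minimax problem and is evaluated asymptotically for narrow strips. For the squared error at a point the second term is also obtained, and it is shown that no linear estimator attains it.

*Keywords:* analytic function; extremes of Gaussian processes; nonparametric regression; second-order minimax estimator; uniform norm

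## 1. Introduction

There are few nonparametric regression problems in which the minimax risk is known together with its asymptotic constant. Pinsker (1980) found the constant for ellipsoids and the $L_2$-norm. Korostelev (1993) and Donoho (1994) found it for Hölder classes and the uniform norm.

For functions analytic in a strip, Golubev, Levit and Tsybakov (1996), cited below as GLT, obtained the constants at a point and in the uniform norm, and showed that linear estimators attain them. Guerre and Tsybakov (1998) treated the $L_p$-norms, $p<\infty$. Lepski and Levit (1998) studied adaptive estimation of infinitely differentiable functions. These results concern the leading term of the risk.

Second terms are known in several related problems. Levit (1980) found one for a bounded normal mean, Golubev and Levit (1996) for an analytic distribution function, and Belitser and Levit (1995) for quadratic risk over ellipsoids. We know of no published counterpart for analytic regression in the uniform norm.

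In this paper we consider the model of GLT,
$$y_j=f(jh)+\xi_j,\qquad j=0,\pm1,\pm2,\dots.$$
Here the useful frequencies extend up to some $W\asymp\log(1/h)$. The maximal error of a linear filter has Gumbel fluctuations of relative size $1/\log W$, as is familiar from Bickel and Rosenblatt (1973). The treatment of frequencies near $W$ changes the risk only by a quantity of order $1/W$, which is smaller than every power of $1/\log W$. It is this quantity that we determine.

Two results are proved. The first gives the second term of the quadratic risk at a point, and shows that linear estimators do not attain it. The second, which is the main one, gives the second term in the uniform norm for smooth losses. It rests on a property of the maximum of a stationary Gaussian process: a small, centred, rapidly oscillating perturbation raises the expected loss by an amount proportional to its squared $L_2$-norm. This remains true in the presence of an irregular trend, provided the trend does not itself raise the loss appreciably. As a result, the constant in the uniform norm comes from a problem with integrated squared error.

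## 2. Main results

The observations are
$$y_j=f(jh)+\xi_j,\qquad j\in\mathbb Z,\tag{2.1}$$
with independent $N(0,\sigma^2)$ errors. The real function $f\in L_2(\mathbb R)$ belongs to the class $\mathcal A_\gamma(L)$ defined by
$$\frac1{2\pi}\int\cosh^2(\gamma t)|\hat f(t)|^2\,dt\le L,\qquad \hat f(t)=\int e^{\mathrm itx}f(x)\,dx.\tag{2.2}$$
The positive numbers $\gamma,L,\sigma$ are fixed and known, and $h\to0$. Put
$$\varepsilon=\sigma h^{1/2},\qquad Q=L/\varepsilon^2,\qquad W=\frac{\log(4Q)}{2\gamma}.$$
We write $\|\cdot\|$ for the uniform norm and $\|\cdot\|_2$ for the $L_2$-norm on $[0,1]$.

Let $X_\Omega$ be the centred stationary Gaussian process with covariance $\sin(\Omega x)/(\pi x)$. Its $m$th derivative has variance
$$s_m^2(\Omega)=\frac{\Omega^{2m+1}}{\pi(2m+1)}.$$

The second terms are defined through an auxiliary experiment that does not involve $h$. For an integer $M\ge1$, one observes
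$$dV(s)=\zeta(s)\,ds+dB_1(s)+\mathrm i\,dB_2(s),\qquad |s|\le M.$$
Here $B_1,B_2$ are independent Brownian motions, and the complex function $\zeta$ belongs to
$$\mathcal B_M=\Big\{\zeta:\int_{-M}^Me^{2\gamma s}|\zeta(s)|^2ds\le1\Big\}.$$
With $z_\zeta(x)=(2\pi)^{-1/2}\int e^{\mathrm isx}\zeta(s)\,ds$, define
$$\rho_0(M)=\inf_{\bar t}\sup_{\mathcal B_M}E\big(\bar t-\sqrt2\,\mathrm{Re}\,z_\zeta(0)\big)^2,\qquad \rho_1(M)=\inf_{\bar z}\sup_{\mathcal B_M}E\|\bar z-z_\zeta\|_2^2,$$
$$\kappa_0=\lim_{M\to\infty}(\pi\rho_0(M)-M),\qquad \kappa_1=\lim_{M\to\infty}(\pi\rho_1(M)-M).$$
The existence of these limits is part of the theorems.

We now describe the estimator for the uniform norm. Let $\tilde z_M(V)$ attain $\rho_1(M)$ and take values in $\{z_\zeta:\zeta\in\mathcal B_M\}$; see Lemma 3.1. For a complex function $z$ write $[z](x)=\sqrt2\,\mathrm{Re}(e^{\mathrm iWx}z(x))$. Put
$$V_h(s)=\frac{h}{\varepsilon\sqrt\pi}\sum_jy_j\int_0^se^{-\mathrm i(W+t)jh}\,dt,$$
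$$\tilde f_{h,M}(x)=h\sum_jy_j\frac{\sin((W-M)(x-jh))}{\pi(x-jh)}+\varepsilon\,[\tilde z_M(V_h)](x).\tag{2.3}$$

In the theorems, $\inf_{\bar f}$ extends over all estimators and $\sup_f$ over $\mathcal A_\gamma(L)$.

**Theorem 2.1.** *The limit $\kappa_0$ exists and $-\infty<\kappa_0<0$. For any $x\in\mathbb R$ and $m=0,1,\dots$,*
$$\inf_{\bar f}\sup_fE_f\big(\bar f-f^{(m)}(x)\big)^2=\varepsilon^2s_m^2(W)\Big(1+\frac{(2m+1)\kappa_0+o(1)}{W}\Big).$$
*The maximal risk of any linear or affine estimator is at least $\varepsilon^2s_m^2(W)(1+o(1/W))$.*

As in GLT, let $\mathcal W_\alpha$ consist of the even functions $w\ge0$, non-decreasing on $[0,\infty)$, with $\int e^{-\alpha x^2}w(x)\,dx<\infty$.

**Theorem 2.2.** *The limit $\kappa_1$ exists and is finite. Let $w\in\mathcal W_\alpha$, for some $\alpha>0$, be twice continuously differentiable on $(0,\infty)$, with $w'(1)>0$. Let $m=0,1,\dots$ and $\psi=\psi_h\sim\varepsilon s_m(W)(2\log W)^{1/2}$. Then*
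$$\inf_{\bar f}\sup_fE_f\,w\Big(\frac{\|\bar f-f^{(m)}\|}{\psi}\Big)=E\,w\Big(\frac{\varepsilon\|X_W^{(m)}\|}{\psi}\Big)+\frac{(2m+1)\kappa_1w'(1)+o(1)}{2W}.\tag{2.4}$$
*The right-hand side is attained by $\tilde f_{h,M}^{(m)}$ if $M=M_h\to\infty$ sufficiently slowly.*

**Proposition 2.3.** *For every $\gamma>0$,*
$$2\gamma\kappa_1\le\min\{-\log2,\ \log(2\pi\gamma)-2\}.$$
*As $\gamma\to0$, $2\gamma\kappa_1=\log(2\pi\gamma)-2+o(1)$.*

**Remark 2.1.** For $m=0$ the normalization of GLT is admissible, and their Theorem 2.2 says that the left-hand side of (2.4) is $w(1)+o(1)$. By (3.14) below, the right-hand side equals
$$Ew\big(\varepsilon\|X^{(m)}_{W+\kappa_1}\|/\psi\big)+o(1/W).$$
Thus the minimax risk is that of the noise alone, passed through an ideal filter with cut-off $W+\kappa_1$.

**Remark 2.2.** We have no closed form for $\kappa_0$ or $\kappa_1$, but the proofs show that both limits are approached exponentially fast in $M$. Theorem 2.2 does not cover the non-smooth losses allowed in GLT. We do not know whether a linear estimator can attain (2.4).

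**Remark 2.3.** A bound on $\int|f(x+\mathrm i\gamma)|^2dx$ amounts to (2.2) with the weight $\cosh(2\gamma t)$. The difference is visible at second order. For that class the proofs apply with $2Q$ in place of $4Q$ in the definition of $W$.

## 3. Proofs of the theorems

The integer $M$ is large and stays fixed while $h\to0$. In expressions $Ce^{-cM}$ the positive constants do not depend on $M$. The terms $O(\cdot)$ and $o(\cdot)$ may depend on $M$, but not on $f$ or on the estimator.

**Lemma 3.1.** *Let $\rho$ be $\rho_0(M)$ or $\rho_1(M)$. Then $\rho\le2M/\pi$, and $\rho$ is attained by an estimator with values in the range of the estimated quantity. For $0<r\le1$, some prior on $r\mathcal B_M$ has Bayes risk at least $r^2\rho-e^{-M}$.*

*Proof.* The unbiased estimator has risk $2M/\pi$. The range is convex and compact in the norm of the loss, and projecting onto it does not increase the loss. Estimators with values in the range form a weakly compact convex subset of the $L_2$-space of the law with $\zeta=0$. On this set the risk is convex and continuous, hence weakly lower semicontinuous.

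The minimax theorem of Fan (1953) now gives a minimax estimator, and shows that $\rho$ is the supremum of the Bayes risks of finitely supported priors. Finally, scaling a prior by $r$ multiplies the loss by $r^2$ and is otherwise equivalent to increasing the noise. □

**Lemma 3.2.** *For real $g\in L_2(\mathbb R)$ with spectrum in $[-\pi/h,\pi/h]$, put $\mathcal Y(g)=\varepsilon^{-1}h\sum_jy_jg(jh)$. These variables are jointly Gaussian with covariances $\int g_1g_2$. If $f$ has spectrum in the same interval, then $E\mathcal Y(g)=\varepsilon^{-1}\int fg$. If $f\in\mathcal A_\gamma(L)$ and $g$ has spectrum in $[-2W,2W]$, this equality holds with error at most $e^{-c/h}\|g\|_{L_2(\mathbb R)}$.*

*Proof.* Poisson's formula (GLT, Lemma 3.1) reads
$$h\sum_jf(jh)g(jh)=\frac1{2\pi}\sum_j\int\hat f(t-2\pi j/h)\hat g(-t)\,dt.$$
If both spectra lie in $[-\pi/h,\pi/h]$, only $j=0$ contributes. In the last case, (2.2) bounds a term with $j\ne0$ by $L^{1/2}\|g\|_{L_2(\mathbb R)}/\cosh(\gamma(2\pi|j|/h-2W))$. □

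Splitting the spectrum of $f\in\mathcal A_\gamma(L)$ at $W-M$ and $W+M$, write
$$f/\varepsilon=\theta_-+[z_\zeta]+[z_+].$$
The middle term contributes
$$L\int_{-M}^Me^{2\gamma s}\big(1+e^{-2\gamma(W+s)}\big)^2|\zeta(s)|^2ds\tag{3.1}$$
to the left-hand side of (2.2). Hence $\zeta\in\mathcal B_M$. The same formula for $s>M$ gives $\|z_+\|\le Ce^{-\gamma M}$, and all derivatives of $z_\zeta$ and $z_+$ are $O(1)$. For any $z$ with bounded derivatives,
$$[z]^{(m)}=W^m[z_m],\qquad z_m=\Big(\mathrm i+\frac1W\frac d{dx}\Big)^mz=\mathrm i^mz+O(1/W).\tag{3.2}$$

By Lemma 3.2, the first term of (2.3) is $\varepsilon(\theta_-+X_{W-M})$, up to an error $O(e^{-c/h})$ in each derivative. The process $V_h$ is independent of this $X_{W-M}$. Its law is within $o(1)$, in total variation, of the law of $V$ with parameter $\zeta$.

We next construct the prior for the lower bounds. For integers $M\le k<W$, let $P_{kl}$, $l\ge0$, be the orthonormal polynomials on $T_k=[(W-k-1)_+,W-k]$. The functions
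$$\pi^{-1/2}\int_{T_k}P_{kl}(t)\cos tx\,dt,\qquad \pi^{-1/2}\int_{T_k}P_{kl}(t)\sin tx\,dt$$
form an orthonormal basis of the real functions in $L_2(\mathbb R)$ with spectrum in $|t|\le W-M$. Denote them by $e_\nu$, where $\nu$ records $k$, $l$ and the choice of cosine or sine. Subtracting from $t^je^{\mathrm itx}$ its Taylor polynomial of degree $l-1$ at the midpoint of $T_k$, we obtain
$$\|e_\nu^{(j)}\|\le C_jW^j2^{-l}.\tag{3.3}$$

**Lemma 3.3.** *For large $M$ and small $h$ there is a prior on $\mathcal A_\gamma(L)$ under which*
$$\varepsilon^{-1}\big(E(f\mid y)-f\big)=\sum_\nu N_\nu^\circ e_\nu+[z].$$
*The function $z$ has all derivatives $O(1)$, and $E\|z\|_2^2\ge\rho_1(M)-Ce^{-cM}$. On an enlarged probability space there are variables $N'_\nu$ with the following properties.*

(i) *Given $y$, the function $z$ and the pairs $(N_\nu^\circ,N_\nu')$ are independent and centred, and each $N'_\nu$ is standard normal.*

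(ii) *$E(N_\nu^\circ)^2\le1$ and $E(N_\nu^\circ-N'_\nu)^2\le\delta_\nu^2$, where $\delta_\nu=3e^{-\gamma k/8}(1+l)^{1/4}$.*

*For given $x$ and $m$, the prior may instead be chosen so that $E([\mathrm i^mz](x))^2\ge\rho_0(M)-Ce^{-cM}$.*

*Proof.* Let $f/\varepsilon=\sum\theta_\nu e_\nu+[z_\zeta]$ with independent components. Take $\theta_\nu$ uniform on $[-A_\nu,A_\nu]$, where $A_\nu=e^{\gamma k/2}/(1+l)$. Since $\cosh^2(\gamma t)\le4Qe^{-2\gamma k}$ on $T_k$, the sum contributes at most $C_1Le^{-\gamma M}$ to (2.2). Take for $\zeta$ the prior of Lemma 3.1 with $r^2=1-2C_1e^{-\gamma M}$. By (3.1), $f\in\mathcal A_\gamma(L)$ for small $h$.

By Lemma 3.2, the data consist of the variables $\mathcal Y(e_\nu)=\theta_\nu+N_\nu$ with standard normal $N_\nu$, of $V_h$, and of independent noise. Put
$$z=E(z_\zeta\mid V_h)-z_\zeta,\qquad N_\nu^\circ=N_\nu-E(N_\nu\mid\mathcal Y(e_\nu)).$$
The bound on $E\|z\|_2^2$ follows from Lemma 3.1. For the last assertion use in addition the map
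$$\zeta(s)\mapsto\mathrm i^me^{\mathrm i(W+s)x}\zeta(s).\tag{3.4}$$
It preserves $\mathcal B_M$ and the law of the noise, and turns $[\mathrm i^mz_\zeta](x)$ into the functional defining $\rho_0$.

Now drop the index $\nu$. The total variation distance between $(\theta+N,N)$ and $(\theta,N)$ is at most $E|N|/(2A)$. Hence the law of $(\theta+N,N)$ is within $1/A$ of the product of its marginals. A maximal coupling, conditional on $\theta+N$, gives a standard normal $N'$, independent of $\theta+N$, with $P(N\ne N')\le1/A$. Therefore
$$E(N^\circ-N')^2\le E(N-N')^2\le\big(E(N-N')^4\big)^{1/2}A^{-1/2}\le9A^{-1/2}.\tag{3.5}$$
Doing this independently for each $\nu$ proves (i) and (ii). □

We shall need some facts about the process $Z=X_1^{(m)}/s_m(1)$. It has unit variance, its covariance is $O(1/|x|)$, and $EZ'(0)^2=\lambda_2=(2m+1)/(2m+3)$. The process $X_\Omega^{(m)}(x)$ has the law of $s_m(\Omega)Z(\Omega x)$. Put
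$$S(n)=\sup_{[0,n]}|Z|,\qquad u=u(n)=\big(2\log(n\lambda_2^{1/2}/\pi)\big)^{1/2}.$$
The limit theorem for the maximum and minimum of a stationary Gaussian process, and Rice's formula (Leadbetter *et al.* 1983, Section 11.1 and Chapter 7), give
$$P\{S(\beta n)\le u+y/u\}\to\exp(-\beta e^{-y}),\qquad P\{S(n)>t\}\le2e^{(u^2-t^2)/2},\tag{3.6}$$
for fixed $\beta>0$, $n\to\infty$ and $t>0$. In particular $S(n)/u\to1$ in $L_1$.

The distribution function of $S(n)$ is log-concave (Borell 1974), and the logarithm of the limit in (3.6) has unbounded slope as $y\to-\infty$. So, for each $q<1$, $P\{S(n)\le qu\}$ decreases faster than any power of $n$. We also use the inequality of Anderson (1955): adding a fixed vector to a centred Gaussian vector cannot increase the probability of a symmetric convex set.

The next formula is the one underlying Gaussian comparison inequalities; cf. Chatterjee (2005).

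**Lemma 3.4.** *Let $(U_i)_{i\in I}$ be a non-degenerate centred Gaussian vector and $d_{ij}^2=E(U_i-U_j)^2$. Let $F$ be non-decreasing, with bounded continuous $F'$ and $F''$. For $b\in\mathbb R^I$, let $Y^*=Y_{i^*}$ be the largest coordinate of $Y=U+b$. The second derivative of $b\mapsto EF(Y^*)$ in the direction $v$ is*
$$H_b(v)=E[F''(Y^*)v_{i^*}^2]+\frac12\sum_{i\ne j}q_{ij}(v_i-v_j)^2,$$
*where*
$$q_{ij}=\lim_{\alpha\downarrow0}\alpha^{-1}E[F'(Y^*);\ i^*=i,\ Y_j\ge Y^*-\alpha]\ge0.$$
*Moreover,*
$$\frac12\sum_{i\ne j}q_{ij}d_{ij}^2\le E[F'(Y^*)\max_iU_i]+\sup|F''|\max_iEU_i^2.\tag{3.7}$$

*Proof.* The function is smooth, and its $i$th partial derivative is $E[F'(Y_i);i^*=i]$. The derivative of this expression in $b_j$, $j\ne i$, is $-q_{ij}$. Its derivative in the direction $(1,\dots,1)$ is $E[F''(Y^*);i^*=i]$. This gives $H_b$. Gaussian integration by parts gives $E[F'(Y^*)U_{i^*}]=EH_b(U')$ for an independent copy $U'$ of $U$, and (3.7) follows. □

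A function $v$ on a finite set $\Gamma\subset[0,n]$ will be identified with the vector $v_{(x,\pm)}=\pm v(x)$, indexed by $I=\Gamma\times\{+,-\}$. Then $\max_\Gamma|v|=\max_iv_i$. Put $|v|_1=\sup_{[0,n]}(|v|+|v'|)$.

The spectral density of $Z$ is bounded below on $1/4\le|t|\le1/2$. Hence $d_{ij}\ge c\min(1,|x-x'|)$ for indices at $x,x'$ with equal signs, and $d_{ij}\ge c$ for opposite signs. Thus $|v_i-v_j|\le C|v|_1d_{ij}$, and Lemma 3.4 yields
$$|H_b(v)|\le Cu|v|_1^2\quad\text{for all }b.\tag{3.8}$$
The vector $(Z_i)$ is degenerate, but we may add independent noise and let its variance tend to zero. So for $Z$ the bound (3.8) holds in the following form: the derivative of $t\mapsto EF(\max_\Gamma|Z+b+tv|)$ has Lipschitz constant $Cu|v|_1^2$.

**Lemma 3.5.** *Let $w\in C^2(\mathbb R)$ be non-decreasing and constant outside a bounded interval, with $w'(1)>0$. Let $a\sim u$ and $F(t)=a\,w(t/a)$. Let $\Gamma$ divide $[0,n]$ into $\lceil n^5\rceil$ equal parts, and put*
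$$G(b)=EF\big(\max_\Gamma|Z+b|\big).$$
*Let $\eta=n^{-1/2}v$, where*
$$v(x)=\sqrt2\,\mathrm{Re}\big(e^{\mathrm i\omega x}z(x/n)\big),\qquad1\le\omega\le2,$$
*and $z$ is a centred random function with $\|z\|+\|z'\|\le B$. Then both $EG(\eta)$ and $\inf_bEG(b+\eta)$, the infimum being over non-random $b$, are equal to*
$$G(0)+\frac u{2n}\big(w'(1)E\|z\|_2^2+o(1)\big).$$
*For fixed $B$ this is uniform in $\omega$ and in the law of $z$.*

*Proof.* If $G(b)>G(0)+n^{-1/4}$, then $G(b+\eta)\ge G(0)+n^{-1/4}/2$ because $F$ is Lipschitz. Such $b$ may be ignored. For the remaining $b$, write
$$G(b)-G(0)=\int F'(t)\big(P\{\max_\Gamma|Z|\le t\}-P\{\max_\Gamma|Z+b|\le t\}\big)\,dt.$$
The integrand is non-negative by Anderson's inequality, and the integral is $o(1/u)$. Since $w'(1)>0$, (3.6) and the monotonicity of distribution functions give
$$P\{\max_\Gamma|Z+b|\le u+y/u\}\to\exp(-e^{-y}).\tag{3.9}$$
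As $G(b)\ge G(0)$, it suffices to prove that
$$EG(b+\eta)-G(b)=\frac u{2n}\big(w'(1)E\|z\|_2^2+o(1)\big)$$
for every sequence $b=b_n$ satisfying (3.9).

*Step 1: reduction to finite range.* Take an even cut-off $0\le\chi\le1$, equal to 1 for $|t|\le1-2n^{-1/4}$ and to 0 for $|t|\ge1-n^{-1/4}$, with $\chi^{(p)}=O(n^{p/4})$ for all $p$. Multiplying the spectral density by $\chi^2$ and by $1-\chi^2$ splits $Z$ into independent stationary processes $Z_1$ and $R$. The variance of $R$ is $O(n^{-1/4})$, so $E\max_\Gamma|R|=O(un^{-1/8})$.

The process $Z_1$ is a moving average of white noise, with a kernel that is $O((n^{1/4}/|x|)^p)$ for every $p$. Truncate the kernel at $|x|=\sqrt n/2$, and add to each coordinate $i\in I$ an independent $N(0,n^{-20})$ variable. Call the result $U$. It has these properties:

- it is non-degenerate and stationary, with constant variance $1+o(1)$;
- its law is invariant under reversal of all the signs in $I$;
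- its restrictions to sets more than $\sqrt n$ apart are independent;
- $U_i-(Z_1)_i$ has standard deviation $O(n^{-10})$.

The mesh is of order $n^{-4}$, so the lower bounds on $d_{ij}$, and with them (3.8), hold for $U$.

Replacing $Z$ by $U+R$ changes $G$ by $O(n^{-9})$. With $H$ now referring to $U$, Taylor's formula and $E\eta=0$ give
$$EG(b+\eta)-G(b)=\frac1nE\int_0^1(1-t)H_{b+R+t\eta}(v)\,dt+O(n^{-9}).$$
With probability tending to 1, $\max_\Gamma|R+t\eta|\le n^{-1/10}$, and perturbations of this size preserve (3.9). On the complement we use (3.8). It therefore suffices to prove
$$H_b(v)=u\big(w'(1)\|z\|_2^2+o(1)\big)\tag{3.10}$$
for arbitrary sequences of $\omega$, of non-random $z$ with $\|z\|+\|z'\|\le B$, and of $b$ satisfying (3.9). Note that (3.9) holds also for $\max_I(U+b)$.

*Step 2: the two highest peaks.* Fix $K\ge2$ and cut $[0,n]$ into $K$ equal intervals, with index sets $I_1,\dots,I_K$. Let $J_k$ and $J_k'$ consist of the indices in $I_k$ at distance greater than $\sqrt n$ and $2\sqrt n$, respectively, from the ends of the interval. Let $J_0=I\setminus\bigcup_{k\ge1}J_k$.

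Write $p(A)=P\{\max_A(U+b)\le u+y/u\}$. The added noise is negligible on the scale $1/u$. So Anderson's inequality and (3.6) show that $p(J_k)$ and $p(J'_k)$ are at most $\exp(-e^{-y}/K)+o(1)$ for $k\ge1$. By independence,
$$p(I)\le\prod_{k=1}^Kp(J_k),\qquad p(I)\le p(J_0)\prod_{k=1}^Kp(J'_k).$$
In view of (3.9), for every $y$ and $k\ge1$,
$$p(J_k)\to\exp(-e^{-y}/K),\qquad p(J_0)\to1.\tag{3.11}$$

Let $S_k^b$ be the maximum of $U+b$ on $J_k$, attained at $i_k^b$. Then $S_k^{\pm b}\ge S_k^0\pm b_{i_k^0}$, and $S_k^{-b}$ has the law of $S_k^b$. Hence the vectors
$$\big(u(S_k^0-u),\ u(S_k^b-u),\ u(S_k^{-b}-u),\ ub_{i_k^0}\big)$$
are tight. Any limit point $(A,A^+,A^-,\beta)$ satisfies $A^\pm\ge A\pm\beta$, and $A,A^+,A^-$ have the same Gumbel law. Comparing means gives $A^\pm=A\pm\beta$. Comparing second moments then gives $\beta=0$. Thus $u(S_k^b-S_k^0)$ and $ub_{i_k^0}$ tend to zero in probability.

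For $\alpha>0$ put
$$D_\pm=\max_{J_k}(U+b\pm\alpha v/u)-S_k^b\mp\alpha v_{i_k^b}/u\ge0.$$
The bound (3.8), on $J_k$ and with $F(t)=t$, gives $E(uD_\pm)\le C\alpha^2$. Evaluating the maximum at $i_k^0$ gives
$$uD_\pm\ge\pm\alpha(v_{i_k^0}-v_{i_k^b})-o_P(1).$$
Since $\alpha$ is arbitrary, Markov's inequality shows that $v_{i_k^b}-v_{i_k^0}\to0$ in probability.

Let $i',j'$ be the locations of the largest and the second largest of $S_1^b,\dots,S_K^b$. For $0<\tau\le1$, let $\mathcal F$ be the event that these two values differ by at most $\tau/u$. By (3.11) and independence,
$$P(\mathcal F)\to p_\tau=1-\frac K{1+(K-1)e^\tau},\qquad\lim_{\tau\to0}\frac{p_\tau}\tau=1-\frac1K.$$
We claim that
$$E[(v_{i'}-v_{j'})^2;\mathcal F]=2p_\tau\big(\|z\|_2^2+O(1/K)\big)+o(1).\tag{3.12}$$

By the convergences just proved, we may take $b=0$. The signs of the $i_k^0$ are then independent, symmetric, and independent of the heights and positions. So the cross term vanishes. On the $k$th interval, with $z_k=z(k/K)$,
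$$v(x)^2=|z_k|^2+\mathrm{Re}(z_k^2e^{2\mathrm i\omega x})+O(1/K).$$
Let $x_k$ be the position of $i_k^0$, and let $\Delta$ be the multiple of the mesh nearest to $\pi/(2\omega)$. Shifting $J_k$ by $\Delta$ changes the maximizer with probability $o(1)$. By stationarity, the laws of $(S_k^0,x_k)$ and $(S_k^0,x_k-\Delta)$ are therefore within $o(1)$ in total variation.

It follows that $E[e^{2\mathrm i\omega x_k}g(S_k^0)]=o(1)$ uniformly in $|g|\le1$, and the oscillating term drops out. Finally, the probability that $\mathcal F$ occurs and the $k$th interval is one of the top two tends to $2p_\tau/K$. Summing over $k$ proves (3.12).

*Step 3: from near ties to exact ties.* We show that, for uniformly bounded $\varphi_{ij}\ge0$,
$$\sum_{i\ne j}q_{ij}\varphi_{ij}\ge e^{-3\tau}\frac u\tau\big(w'(1)E[\varphi_{i'j'};\mathcal F]-o(1)\big).\tag{3.13}$$
The monotonicity used here is the one employed by Ylvisaker (1968) and Chernozhukov *et al.* (2015) for the density of a Gaussian maximum.

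Fix $j\in J_k$, $k\ge1$. Let $T$ be the maximum of $Y=U+b$ outside $I_k$, attained at $\iota$, and put
$$P_j(\alpha)=E\big[F'(T)\varphi_{\iota j};\ Y_j=\max_{I_k}Y,\ T-\alpha\le Y_j\le T\big].$$
For fixed $n$, three coordinates lie within $\alpha$ of one another with probability $O(\alpha^2)$. Therefore $P_j(\alpha)/\alpha\to\sum_{i\notin I_k}q_{ij}\varphi_{ij}$ as $\alpha\downarrow0$.

Write $U=U_j\beta+U^\perp$ with $U^\perp$ independent of $U_j$. Then $\beta_j=1$, all $\beta_i\le1$, and $\beta$ vanishes outside $I_k$. Given $U^\perp$, the quantities $T$ and $\iota$ are fixed, and the event $\{Y_j=\max_{I_k}Y\}$ has the form $\{Y_j\ge t_j\}$. If $\phi$ denotes the density of $Y_j$, it follows that
$$\sum_{i\notin I_k}q_{ij}\varphi_{ij}=E[F'(T)\varphi_{\iota j}\,\phi(T);\ T>t_j].$$
For $T-\tau/u\le t\le T$ and $t-b_j\le2u$ we have $\phi(t)\le e^{3\tau}\phi(T)$, once $n$ is large. So the last expectation is at least $e^{-3\tau}u/\tau$ times the part of $P_j(\tau/u)$ on which $U_j\le2u$.

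Now sum over $j$. With probability tending to 1, $\max U\le2u$ and, by (3.11), the maximum of $Y$ on $J_0$ lies below all $S_k^b$. On the intersection of this event with $\mathcal F$, the term $j=j'$ contributes, with $\iota=i'$ and $T=Y^*$. Since $F'(Y^*)\to w'(1)$ in probability, (3.13) follows.

*Step 4: conclusion.* Choose a constant $C_0$ with $(v_i-v_j)^2\le C_0d_{ij}^2$, and note that $d_{i'j'}^2=2+o(1)$. Apply (3.12) and (3.13) to $\varphi_{ij}=(v_i-v_j)^2$ and to $\varphi_{ij}=C_0d_{ij}^2-(v_i-v_j)^2$. Letting $n\to\infty$, then $\tau\to0$, then $K\to\infty$, we obtain
$$\frac1{2u}\sum q_{ij}(v_i-v_j)^2\ge w'(1)\|z\|_2^2-o(1),$$
$$\frac1{2u}\sum q_{ij}\big(C_0d_{ij}^2-(v_i-v_j)^2\big)\ge w'(1)(C_0-\|z\|_2^2)-o(1).$$
By (3.7), the sum of the two left-hand sides is at most $C_0w'(1)+o(1)$. Hence the first inequality is an asymptotic equality. Since $F''=O(1/u)$, this proves (3.10). □

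We can now prove the results of Section 2.

**Proof of Theorem 2.1.** Shifting the index $j$, we may assume $x\in[0,1]$.

We begin with the upper bound. Take the $m$th derivative at $x$ of the first term of (2.3). Add $\varepsilon W^m$ times the minimax estimator for $\rho_0(M)$, applied to $V_h$ transformed as in (3.4). By (3.2), the bound on $z_+$ and the independence of $X_{W-M}$ and $V_h$, the risk divided by $\varepsilon^2$ is at most
$$s_m^2(W-M)+W^{2m}\big(\rho_0(M)+Ce^{-cM}+o(1)\big).$$

For the lower bound use the prior of Lemma 3.3. Since $E(N_\nu^\circ)^2\ge1-2\delta_\nu$ and $\sum e_\nu^{(m)}(x)^2=s_m^2(W-M)$, (3.2) and (3.3) show that the Bayes risk divided by $\varepsilon^2$ is at least
$$s_m^2(W-M)+W^{2m}\big(\rho_0(M)-Ce^{-cM}-o(1)\big).$$

Write the minimax risk as $\varepsilon^2s_m^2(W)(1+(2m+1)D_h/W)$. As $s_m^2(W-M)=s_m^2(W)-W^{2m}(M+o(1))/\pi$, both $\liminf D_h$ and $\limsup D_h$ are within $Ce^{-cM}$ of $\pi\rho_0(M)-M$. This holds for every large $M$. So $\kappa_0$ exists and is finite, and $D_h\to\kappa_0$.

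Next let $\lambda(s)=(1+e^{2\gamma s})^{-1}$. An affine estimator with finite risk is a constant plus $\varepsilon\mathcal Y(g)$ for some $g$. Let $g_x$ represent the functional $f^{(m)}(x)$ on functions with spectrum in $[-\pi/h,\pi/h]$, so that $|\hat g_x(t)|=|t|^m$ there. Maximizing the risk over such functions, as in Ibragimov and Hasminskii (1984), gives at least
$$\frac{\varepsilon^2}{2\pi}\int_{-\pi/h}^{\pi/h}\Big(|\hat g|^2+\frac{Q|\hat g-\hat g_x|^2}{\cosh^2\gamma t}\Big)dt\ge\frac{\varepsilon^2}{2\pi}\int_{-\pi/h}^{\pi/h}\frac{t^{2m}\,dt}{1+Q^{-1}\cosh^2\gamma t}.$$
Substituting $|t|=W+s$ and using $\lambda(s)+\lambda(-s)=1$, we find that the last expression is $\varepsilon^2(s_m^2(W)+o(W^{2m}))$.

It remains to show that $\kappa_0<0$. We perturb the linear rule, in the spirit of Sacks and Strawderman (1982). We may take $\zeta$ real, extended by zero outside $[-M,M]$. Put $\beta(\zeta)=\int(1-\lambda)\zeta$. On the ball $\int_{\mathbb R}e^{2\gamma s}\zeta^2\le1$ we have $\beta^2\le1/(2\gamma)$. Near equality forces $\zeta$ to be close, in the norm of the ball, to $\pm\zeta^*$, where $\zeta^*=(2\gamma)^{1/2}\lambda$.

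Let $\varphi$ be the multiple of the indicator of $[0,1]$ with $\int\varphi\zeta^*=\pi/2$. Estimate $\int\zeta$ by
$$\int\lambda\,d\,\mathrm{Re}V+t\sin\Big(\int\varphi\,d\,\mathrm{Re}V\Big).$$
Gaussian integration by parts gives
$$\pi\rho_0(M)\le\int_{-M}^M\lambda^2+\sup_\zeta\{\beta^2(\zeta)+2t\Phi(\zeta)+t^2\},$$
$$\Phi(\zeta)=e^{-\int\varphi^2/2}\Big(\int\lambda\varphi\cdot\cos\int\varphi\zeta-\beta(\zeta)\sin\int\varphi\zeta\Big).$$
The function $\Phi$ is bounded and continuous on the ball, and negative at $\pm\zeta^*$. So for small $t>0$ the supremum is less than $1/(2\gamma)$, by an amount independent of $M$. Since $\int_{-M}^M\lambda^2-M\to-1/(2\gamma)$, we get $\kappa_0<0$. □

**Proof of Theorem 2.2.** Put
$$n=W-M,\qquad s=s_m(n),\qquad a=\frac\psi{\varepsilon s}\sim u(n),\qquad\mathcal M(\Omega)=Ew\big(\varepsilon\|X_\Omega^{(m)}\|/\psi\big).$$
By the discussion following Lemma 3.2,
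$$\varepsilon^{-1}(\tilde f_{h,M}-f)^{(m)}=X_n^{(m)}+W^m[z_m]+O(e^{-c/h}),\qquad z=\tilde z_M(V_h)-z_\zeta-z_+.$$
Here $z$ is independent of $X_n$, has all derivatives $O(1)$, and satisfies $E\|z\|_2^2\le\rho_1(M)+Ce^{-cM}+o(1)$.

Choose a non-decreasing $C^2$ function that does not exceed $w$ on $[0,\infty)$, agrees with $w$ on $[1/2,2]$, and is constant on each side of $[1/4,3]$. Substituting it for $w$ cannot increase the minimax risk. The uniform error of $\tilde f_{h,M}^{(m)}$, divided by $\varepsilon s$, differs by $O(n^{-1/2})$ from a variable distributed as $S(n)$. Also $w(t)\le Ce^{Ct^2}$. So, by the tail bounds for $S(n)$, the substitution changes the risk of $\tilde f^{(m)}_{h,M}$ and the values $\mathcal M(n)$, $\mathcal M(W)$ by $O(W^{-2})$. We may therefore assume that $w$ is as in Lemma 3.5.

We first check that, for any fixed real $M>0$,
$$\mathcal M(W)-\mathcal M(W-M)=\frac{(2m+1)w'(1)M+o(1)}{2W}.\tag{3.14}$$
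Let $g(t)=Ew(S(t)/a)$, so that $\mathcal M(n)=g(n)$. Since $s_m(W)/s=1+(m+\frac12)M/W+O(W^{-2})$, dominated convergence shows that $\mathcal M(W)-g(W)$ equals the right-hand side of (3.14).

The function $g$ is non-decreasing. It is also concave: by stationarity, the expected gain from extending an interval by a given length decreases with the length of the interval. Therefore
$$0\le g(W)-g(n)\le\frac{2M}W\big(g(W)-g(W/2)\big)=o(1/W),$$
and (3.14) follows.

For the upper bound, rescale $[0,1]$ to $[0,n]$ and divide the error by $\varepsilon s$. Passing to the grid $\Gamma$ costs $O(n^{-3})$. The term $W^m[z_m]$ becomes the function $\eta$ of Lemma 3.5, with $\omega=W/n$ and with $n^{1/2}W^ms^{-1}z_m$ in the role of $z$. Note that $nW^{2m}/s^2\to\pi(2m+1)$.

Since $G$ is even, we may centre $\eta$ by multiplying it by an independent random sign. By Lemma 3.5, the risk of $\tilde f_{h,M}^{(m)}$ is at most
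$$\mathcal M(n)+\frac{(2m+1)w'(1)}{2W}\big(\pi\rho_1(M)+Ce^{-cM}+o(1)\big).\tag{3.15}$$

For the lower bound use the prior of Lemma 3.3. Bound the uniform norm below by the maximum over the grid $n^{-1}\Gamma$. The error of an arbitrary estimator, divided by $\varepsilon$, has the form
$$b(y)+\sum_\nu N_\nu^\circ e_\nu^{(m)}+W^m[z_m].$$
We replace the $N_\nu^\circ$ by the $N'_\nu$ in two stages.

First replace those with $k\ge k_0=\lceil W/2\rceil$. By (3.3), Lemma 3.3(ii) and the Lipschitz property of $w$, the Bayes risk changes by $O(e^{-cW})$. The replaced terms now add up to a process $X^{(m)}_{W-k_0}$ independent of $y$ and of the other terms.

Next replace the remaining variables one at a time, as in Lindeberg's method. Condition on $y$ and on the other remaining terms, and average over $X^{(m)}_{W-k_0}$. By (3.8), applied with $W-k_0$ in place of $n$, and by (3.3), the expected loss is a function of the coefficient of $e_\nu^{(m)}$ whose derivative has Lipschitz constant $C4^{-l}/W$. Here $C$ does not depend on $M$.

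Both $N_\nu^\circ$ and $N'_\nu$ are conditionally centred, so the linear terms cancel. The change in the Bayes risk is thus at most
$$\frac{C4^{-l}}W\,E\big[|N_\nu^\circ-N_\nu'|\,(|N_\nu^\circ|+|N_\nu'|)\big]\le\frac{2C4^{-l}\delta_\nu}W.$$
The series converge absolutely in $L_1$, so all the replacements can be made. Their total cost is at most $Ce^{-cM}/W$.

The error has now become $X_n^{(m)}+b(y)+W^m[z_m]$. The process $X_n$ is independent of $(y,z)$, and $z$ is centred given $y$. Apply Lemma 3.5 conditionally on $y$, and average. The Bayes risk is at least
$$\mathcal M(n)+\frac{(2m+1)w'(1)}{2W}\big(\pi\rho_1(M)-Ce^{-cM}-o(1)\big).\tag{3.16}$$

Write the minimax risk as $\mathcal M(W)+(2m+1)w'(1)D_h/(2W)$. By (3.14)–(3.16), both $\liminf D_h$ and $\limsup D_h$ are within $Ce^{-cM}$ of $\pi\rho_1(M)-M$, for every large $M$. Hence $\kappa_1$ exists and is finite, and $D_h\to\kappa_1$. A diagonal choice of $M_h$ in (3.15) gives the last assertion of the theorem. □

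**Proof of Proposition 2.3.** The estimator $(2\pi)^{-1/2}\int e^{\mathrm isx}\lambda(s)\,dV(s)$ has variance $\pi^{-1}\int_{-M}^M\lambda^2$.

For $\lambda=(1+2e^{2\gamma s})^{-1}$, the Cauchy–Schwarz inequality bounds its squared bias at each point by $\pi^{-1}\int_{-M}^M\lambda(1-\lambda)$. Thus $\pi\rho_1(M)\le\int_{-M}^M\lambda$, and $2\gamma\kappa_1\le-\log2$.

For Pinsker's filter $\lambda=(1-e^{\gamma(s-s_0)})_+$, Plancherel's identity bounds the integrated squared bias by $e^{-2\gamma s_0}$. Thus $\kappa_1\le s_0-3/(2\gamma)+\pi e^{-2\gamma s_0}$. With $s_0=\log(2\pi\gamma)/(2\gamma)$ this becomes $\kappa_1\le s_0-1/\gamma$.

For the converse as $\gamma\to0$ we adapt Pinsker's prior. Fix a small $\delta>0$ and a large $J$, and put $\Delta=\delta/\gamma$ and $D=\Delta/(2\pi)$. Use the cells $[s_0-(k+1)\Delta,s_0-k\Delta]$, $k\ge0$, that lie in $[-M,M]$. On the $k$th cell, $e^{2\gamma s}\le\delta D^{-1}e^{-2k\delta}$.

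On each cell take the real orthonormal basis consisting of $\Delta^{-1/2}e^{-\mathrm ils/D}$, $l\in\mathbb Z$, and their multiples by $\mathrm i$. The corresponding functions $z_\zeta$ have squared norms
$$p_l=\int_0^D\frac{\sin^2\pi(x-l)}{\pi^2(x-l)^2}\,dx.$$
These satisfy
$$\sum_lp_l=D,\qquad\sum_{1\le l\le D}p_l\sim D,\qquad\sum_lp_l(1+|l|/D)^{1/4}\le CD.$$

Give the coefficients independent priors. For $k<J/\delta$, those with $1\le l\le D$ are $N(0,(1-\delta)(e^{k\delta}-1))$, and the others are zero. For $k\ge J/\delta$, they are uniform on $[-A,A]$ with $A=e^{k\delta/2}/(1+|l|/D)$.

With the above bound on the weight, the uniform part contributes at most $Ce^{-J}$ to the constraint. This is less than $\delta/2$ for large $J$. The Gaussian contribution has mean at most $(1-\delta)\delta/\sinh\delta\le1-\delta$ and variance $O(1/D)$. Condition on the event that it is at most $1-\delta/2$. The prior is then supported on $\mathcal B_M$.

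This event has probability $1-o(1)$. On it the Gaussian part has squared $L_2$-norm $O(D)$, and without conditioning the fourth moment of its norm is $O(D^2)$. Applying the Bayes rule of the conditioned prior under the unconditioned one, and using the Cauchy–Schwarz inequality, we see that conditioning lowers the Bayes risk by at most $o(D)$.

Before conditioning, the Bayes risk is the sum of the scalar Bayes risks with weights $p_l$. If all scalar risks were 1, it would be at least $(M+s_0)/\pi-2D$. The Gaussian cells fall short of this by at most
$$\frac{2D}{1-\delta}\sum_{k\ge0}e^{-k\delta}+o(D)\le\frac{1+C\delta+o(1)}{\pi\gamma}.$$
By (3.5), each uniform coefficient has scalar risk at least $1-6A^{-1/4}$. So the other cells fall short by at most $Ce^{-J/8}/\gamma$. These bounds are uniform in $M$, and therefore
$$\gamma\kappa_1\ge\gamma s_0-1-C(\delta+e^{-J/8})-o(1),\qquad\gamma\to0.$$
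It remains to let $J\to\infty$ and $\delta\to0$. □
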